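# The critical load for pattern disentanglement by modular Hebbian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ random binary patterns of length $N$ be stored in the Hebbian matrix $J=\Xi\Xi^T/N$, and let $\sigma$ be the majority mixture of an odd number $M\ge3$ of them. We ask up to which load the constituents of $\sigma$ can be computed from $J$ and $\sigma$, and find the threshold $K/N=\binom M2^{-1}$. Below it, a polynomial-time algorithm built on $M$ Hebbian modules returns all the constituents without a single error, with probability tending to one. Any family of mixtures covering the patterns then suffices to factorize $J$. Above it, no polynomial of degree $N^{1/40}$ in the entries of $J$ can tell the constituents apart, whatever its dependence on $\sigma$. For mixtures of three patterns the critical load is $1/3$.

## 1 Introduction

Besides its stored patterns, a Hopfield network [12] has spurious attractors, the simplest being majority mixtures of an odd number of patterns. Replica theory predicts that three-pattern mixtures survive up to the load $K/N\approx0.03$, and retrieval states up to $K/N\approx0.138$ [5]. A recent line of work uses these mixtures as inputs. Several Hebbian modules, started from the same mixture and made to repel one another, can each retrieve a different constituent [2]. This task is called *pattern disentanglement*.

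Since the modules use only the Hebbian matrix, disentanglement also gives a way to factorize that matrix [4]. Agliari, Akter, Alessandrelli and Fachechi [1] analyze the first update of this procedure, mainly for $K/N\to0$, together with a test for accepting its outputs. They leave the high-storage regime open. Later simulations [3] find pairwise reconstruction reliable only at vanishing load. That work attributes the failure to insufficient information in pairwise correlations, and passes to Hebbian tensors of order four and more. Without mixtures, efficient factorization is known for $K=O(\sqrt N)$ [15, 16], while the decimation scheme of [7] reaches extensive load at exponential cost.

In this work we locate the limit of pairwise disentanglement at
$$\alpha_c=\binom M2^{-1}=\frac{2}{M(M-1)}.\tag{1.1}$$
The transition is all-or-nothing. At every smaller load, one mixture yields all its constituents exactly, in polynomial time. At every larger load, low-degree polynomials have asymptotically the same magnetization along all constituents. The second statement is unconditional, but it concerns this class of estimators and not all polynomial-time algorithms. Some restriction on computation is necessary, because exhaustive search finds the patterns at every load below one [19].

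Several ideas come from earlier work. Our dynamics is a form of approximate message passing [6, 20], and differs from the Gibbs dynamics of [1]. The value (1.1) arises from the same variance criterion as the weak-recovery threshold of Gaussian single- and multi-index models [17, 26], and our spectral matrix follows the constructions for those models [10, 13, 14, 17]. Those spectral results concern a positive overlap with a hidden subspace, for Gaussian data. We link the spectral step to the dynamics by the device of [9, 18]. The lower bound uses the low-degree estimation framework of [22, 25].

There are two main new ingredients. The first is an inequality showing that, below $\alpha_c$, the dynamics has no intermediate fixed point, so that any positive overlap grows into perfect retrieval. The second is an exact reduction of the low-degree problem to the small-correlation expansion of the inverse Ising model (studied for other purposes in [23]). It lets us treat the binary crosstalk with no loss in the threshold.

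## 2 The modular network and the disentanglement algorithm

Let $\Xi=(\xi^1,\dots,\xi^K)\in\{-1,+1\}^{N\times K}$ have independent uniform entries, and put $J=\Xi\Xi^T/N$. Fix an odd $M\ge3$ and label the constituents of the mixture $1,\dots,M$. At each site $i$ define
$$\xi_i=(\xi_i^1,\dots,\xi_i^M),\qquad s_i=\sum_{a=1}^M\xi_i^a,\qquad \sigma_i=\operatorname{sign}s_i,\qquad z_i=\xi_i-\frac{s_i}{M}\mathbf 1 .$$
The data are $J$ and $\sigma$. We call $s$ the *linear mixture*. The matrix $Z$ with rows $z_i$ carries everything that distinguishes the constituents. Their order cannot be identified, so we also use the label-free quantities $Q_{ij}=\langle z_i,z_j\rangle$. The Mattis magnetizations of $\zeta\in\mathbb R^N$ are $m_a(\zeta)=\langle\xi^a,\zeta\rangle/N$, and $\bar m(\zeta)$ is their average over $a\le M$.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. "With high probability" (w.h.p.) refers to $N\to\infty$. Constants $C$ may depend on $M$ and $\alpha$ and may change from line to line.

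**Theorem 1 (Exact disentanglement).** *Let $0<\alpha<\alpha_c$. There is a randomized polynomial-time algorithm which, given $J$ and $\sigma$, outputs the set $\{\xi^1,\dots,\xi^M\}$ w.h.p., uniformly in $M\le K\le\alpha N$.*

**Corollary 1 (Factorization).** *Under the same assumptions, fix any family of $M$-subsets covering $\{1,\dots,K\}$. Given $J$ and the corresponding mixtures, but not the subsets, all $K$ patterns can be recovered exactly in polynomial time w.h.p. In particular, $\lceil K/M\rceil$ mixtures suffice.*

**Theorem 2 (Low-degree barrier).** *Let $\alpha>\alpha_c$, $K\ge\alpha N$, and let $N$ be large. If $f$ is a polynomial of degree at most $N^{1/40}$ in the entries of $J$, with coefficients depending arbitrarily on $s$, then*
$$|\mathbb E[fQ_{12}]|\le CN^{-1/2}(\mathbb Ef^2)^{1/2}.\tag{2.1}$$
*Consequently, if the coordinates of $\zeta$ are such polynomials of degree at most $\frac12N^{1/40}$, and $\mathbb E|\zeta|^4\le N^2$, then*
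$$\mathbb E\sum_{a=1}^M\big(m_a(\zeta)-\bar m(\zeta)\big)^2\le CN^{-1/2}.\tag{2.2}$$

For comparison, $\mathbb EQ_{12}^2=M-1$, and the left side of (2.2) tends to $1-1/M$ for $\zeta=\xi^1$. Theorem 2 gives the estimator $s$, which is more than $\sigma$. It covers networks with any number of modules, any memory terms and polynomial activations of bounded degree, run for a small multiple of $\log N$ steps. It also covers linear dynamics run for $\frac12N^{1/40}$ steps.

To see where $\alpha_c$ comes from, split $\mathbb R^M$ into $E_0=\mathbb R\mathbf 1$ and $E_1=\mathbf 1^\perp$, and let $\Pi$ be the projector on $E_1$. Permutation symmetry gives
$$\mathbb E[z_i\mid s_i]=0,\qquad \mathbb E[z_iz_i^T\mid s_i]=v_i\Pi,\qquad |z_i|^2=(M-1)v_i,\tag{2.3}$$
where
$$v_i=\frac{M^2-s_i^2}{M(M-1)}=1+\alpha_cT_i,\qquad T_i=\frac{M-s_i^2}{2}=-\sum_{a<b}\xi_i^a\xi_i^b .$$
We drop the site index in single-site expectations. Since $T$ is a sum of $\binom M2$ orthonormal terms,
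$$\mathbb ET=0,\qquad \mathbb ET^2=\alpha_c^{-1},\qquad \mathbb E[Tv]=1,\qquad \mathbb E(v-1)^2=\alpha_c.\tag{2.4}$$
As we shall see, weighting the neurons by $T_i$ before a Hebbian update preserves the signal $Z$ and multiplies the variance of the incoming noise by $\alpha/\alpha_c$.

The network has $M$ modules. Its state is a pair of $N\times M$ matrices $(h^t,\omega^t)$, with one column per module, updated by
$$g^t_i=g_t(\omega^t_i,\ell_i),\qquad h^{t+1}=Jg^t-b_th^t,\qquad \omega^{t+1}=h^{t+1}-\alpha g^t.\tag{2.5}$$
Here $\ell_i$ is a known label and $b_t$ is a scalar. The matrix $J$ acts within each module, and the activation $g_t$ couples the $M$ neurons at a given site. The algorithm has three stages (see also Appendix A).

- Run (2.5) with rows in $E_0$ and labels $\sigma_i$. After error correction this gives $s$.
- Use $s$ and the spectrum of a reweighted Hebbian matrix to list a bounded number of initial states. One of them breaks the symmetry among the modules in the right way.
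- From each of these, run (2.5) with rows in $E_1$ and labels $s_i$. Correct the remaining errors and apply an acceptance test.

Sec. 3 analyzes the dynamics, Sec. 4 the symmetry breaking, and Sec. 5 the final step. In these sections $\alpha<\alpha_c$ and $K=\lfloor\alpha N\rfloor$, unless stated otherwise. This is no loss, since the algorithm can store additional random patterns in $J$. We use throughout the standard fact that, for $K\le N/3$, $\|J\|\le4$ outside an event of exponentially small probability. Sec. 6 treats the barrier.

## 3 Signal-to-noise analysis at extensive load

Let $(E,\ell)$ be either $(E_0,\sigma)$ or $(E_1,s)$. Put $d=\dim E$, let $P_E$ be the projector on $E$, and let $x_i=P_E\xi_i$. We use activations $g_t(\cdot,\ell):E\to E$ that have a bounded continuous gradient and commute with permutations of the $M$ coordinates.

For now, start (2.5) from $h^0=0$ and $g_i^0=g_0(\xi_i,G_i^0)$. Here the $G_i^0$ are independent standard Gaussian vectors in $E$, independent of $\Xi$. The function $g_0$ takes values in $E$, commutes with permutations, and is affine in $G^0$.

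Define single-site variables
$$\Gamma^0=g_0(\xi,G^0),\qquad \Omega^t=\mu_tx+W^t,\qquad \Gamma^t=g_t(\Omega^t,\ell)\quad(t\ge1).$$
The $W^t$ are jointly centered Gaussian and independent of $(\xi,G^0)$. Starting from $b_0=\mu_0=0$, the parameters are
$$b_t=\frac1d\,\mathbb E\operatorname{div}g_t(\Omega^t,\ell),\qquad \mu_{t+1}=\frac1d\,\mathbb E\langle x,\Gamma^t\rangle-b_t\mu_t,\qquad \mathbb E\,W^{t+1}(W^{r+1})^T=\frac\alpha d\,\mathbb E\langle\Gamma^t,\Gamma^r\rangle P_E.\tag{3.1}$$

**Proposition 1.** *For fixed $t$, the empirical law of $(\xi_i,G_i^0,\omega_i^1,\dots,\omega_i^t)_{i\le N}$ converges in probability, in Wasserstein-2 distance, to the law of $(\xi,G^0,\Omega^1,\dots,\Omega^t)$.*

Let $\tau_t^2=\mathbb E|W^t|^2/d$, so that $\gamma_t=\mu_t^2/\tau_t^2$ is the signal-to-noise ratio. For $y=\sqrt\gamma\,x+G$, with $G$ an independent standard Gaussian vector in $E$, set
$$f_\gamma(y,\ell)=\mathbb E[x-\sqrt\gamma\,G\mid y,\ell]=(1+\gamma)\,\mathbb E[x\mid y,\ell]-\sqrt\gamma\,y,\qquad \Psi(\gamma)=\frac1d\,\mathbb E|f_\gamma|^2 .$$
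When $\mu_t,\tau_t>0$ we choose
$$g_t(\omega,\ell)=f_{\gamma_t}(\omega/\tau_t,\ell).\tag{3.2}$$
Its gradient is bounded because $x$ is bounded. On $E_1$, the conditional mean is a Gibbs average over $M$ spins constrained to sum to $s_i$. This constraint supplies the repulsion between modules.

Gaussian integration by parts gives $b_t=\mathbb E\langle G,f_{\gamma_t}\rangle/(d\tau_t)$. Hence (3.1) becomes
$$\mu_{t+1}=\Psi(\gamma_t),\qquad \tau_{t+1}^2=\alpha\Psi(\gamma_t),\qquad \gamma_{t+1}=\Psi(\gamma_t)/\alpha.\tag{3.3}$$

**Lemma 1 (No intermediate fixed point).** *For every odd $M\ge3$, both choices of $(E,\ell)$ and every $\gamma>0$,*
$$\Psi(\gamma)\ge\alpha_c\gamma .$$

Thus each update multiplies a positive signal-to-noise ratio by at least $\alpha_c/\alpha>1$. The proofs are in Appendix B.

## 4 From Hebb's matrix to a symmetry-breaking cue

On $E_0$ the mixture itself gives $\gamma_1>0$. On $E_1$ it gives nothing, since it treats all constituents alike. Suppose that $s$ is known, and put
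$$\rho=\alpha/\alpha_c,\qquad \mathbf T=\operatorname{diag}(T_i),\qquad \mathbf D=\mathbf T(I+\alpha\mathbf T)^{-1},\qquad B=J^{1/2}\mathbf DJ^{1/2}.$$
The inverse exists because $1+\alpha T_i=1+\rho(v_i-1)\ge1-\rho$.

**Lemma 2.** *There is $\delta\in(0,1/4)$ such that, with probability $1-O(N^{-10})$, the matrix $B$ has at most $M$ eigenvalues in $[1-2\delta,1+2\delta]$.*

Let $\mathcal U$ be the spectral subspace of $B$ for $[1-\delta,1+\delta]$. Define
$$\tau_*^2=\frac{\alpha\,\mathbb E[T^2v]}{1-\rho}>0,\qquad R^2=\frac{5M\tau_*^2}{\alpha}.$$
Let $\mathcal B$ be the set of $N\times M$ matrices $u$ with columns in $\mathcal U$, rows in $E_1$ and $|u|\le R\sqrt N$. It is computable from $J$ and $s$, and w.h.p. it is a ball of dimension at most $M(M-1)$. To each $u\in\mathcal B$ we associate the state
$$h(u)=J^{1/2}u,\qquad \omega(u)=(I+\alpha\mathbf T)^{-1}J^{1/2}u.\tag{4.1}$$

We compare these states with a *reference run*, which is used only in the analysis. It is (2.5) on $E_1$, with the linear activation $g_t(\omega,s)=T\omega$, started from $g^0=\mathbf T(Z+\tau_*G^0)$.

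**Proposition 2.** *The reference run has $(\mu_t,\tau_t)=(1,\tau_*)$ for all $t\ge1$. For every $\eta>0$ there is a time $t_0$ such that, w.h.p., some $u_*\in\mathcal B$ satisfies*
$$|h^{t_0}-h(u_*)|+|\omega^{t_0}-\omega(u_*)|\le\eta\sqrt N .$$

A net of $\mathcal B$ of bounded cardinality therefore contains a substitute for a cue that is correlated with $Z$ and independent of the crosstalk. The proofs are in Appendix C.

## 5 Error correction and acceptance criterion

Let $V$ be the range of $J$, which is the span of the patterns. Following [8], let $\operatorname{Dec}(\hat y)$ be a minimizer of $\|\hat y-y\|_1$ over $y\in V$. It is computed by linear programming.

**Lemma 3.** *There is $\varepsilon_0>0$ such that the following hold w.h.p., uniformly in $K\le N/3$.*

*i) The patterns are linearly independent, and $V\cap\{-1,+1\}^N=\{\pm\xi^1,\dots,\pm\xi^K\}$.*

*ii) Whenever $\hat y$ differs from some $y\in V$ in at most $\varepsilon_0N$ coordinates, $\operatorname{Dec}(\hat y)=y$.*

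We accept an $M$-tuple of decoded vectors if they are binary and sum to $s$. This is the projector test of [1] at threshold one, supplemented by the sum constraint. By i), an accepted tuple consists of $M$ signed patterns with sum $\xi^1+\dots+\xi^M$. Linear independence then forces it to be the set of constituents. Appendix D proves Lemma 3, Theorem 1 and Corollary 1.

## 6 Beyond the critical load

Condition on $s$ and put $n=K-M$. For a pair $e=\{i,j\}$ of distinct sites, write $\xi_e^\mu=\xi_i^\mu\xi_j^\mu$. The diagonal of $J$ is constant, so polynomials in $J$ are polynomials of no larger degree in
$$Y_e=NJ_{ij}-\frac{s_is_j}M=Q_e+\sum_{\mu>M}\xi_e^\mu .$$
For couplings $A=(A_e)$, introduce the partition functions of one crosstalk pattern and of the signal:
$$\phi(A)=\mathbb E\exp\sum_eA_e\xi_e^{M+1},\qquad \psi(A)=\mathbb E\Big[\exp\sum_eA_eQ_e\,\Big|\,s\Big].$$
The Ising correlations $c_e(A)=\partial_e\log\phi(A)$ satisfy $c(A)=A+O(|A|^2)$. So there is an analytic inverse $A(c)$ near zero, and we can expand
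$$F(c):=(\partial_{12}\log\psi)(A(c))=\sum_H\kappa_H\,c^H.\tag{6.1}$$
The sum runs over loopless multigraphs $H$ on the sites, with edge multiplicities $H_e$. We write $c^H=\prod_ec_e^{H_e}$, $|H|=\sum_eH_e$, $H!=\prod_eH_e!$ and $(n)_k=n(n-1)\cdots(n-k+1)$. The vertices of $H$ are the sites of positive degree.

**Proposition 3.** *If $f$ has degree at most $L\le n$ in $J$, with coefficients depending on $s$, then*
$$\mathbb E[fQ_{12}]^2\le\mathbb Ef^2\sum_{|H|\le L}\frac{H!}{(n)_{|H|}}\,\mathbb E\kappa_H^2 .$$

Let $I(H)$ be the set of vertices of degree two other than $1$ and $2$.

**Lemma 4.** *We have $\kappa_H=0$ unless $H$ is connected, contains $1$ and $2$, and has no other vertex of degree one. In that case, with $k=|H|-|I(H)|$,*
$$|\kappa_H|\le(Ck^5)^k\prod_{i\in I(H)}|1-v_i| .$$

The prefactor does not grow when an edge is subdivided. In Proposition 3, a subdivision contributes $N$ choices of a site, a factor of about $1/K$, and the factor $\mathbb E(1-v)^2=\alpha_c$. The resulting geometric series converges exactly when $K/N>\alpha_c$, and Theorem 2 follows.

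The same class of polynomials does succeed below $\alpha_c$, so its threshold is exactly (1.1).

**Proposition 4.** *If $0<\alpha<\alpha_c$ and $K=\lfloor\alpha N\rfloor$, there is a polynomial $f$ of degree $O(\log N)$ in $J$, with coefficients depending on $s$, such that $\mathbb Ef^2\le C$ and $\mathbb E[fQ_{12}]\ge1/C$ for large $N$.*

The proofs are in Appendix E.

## 7 Conclusions and outlooks

Pairwise Hebbian couplings suffice for efficient, error-free disentanglement at every load below $\binom M2^{-1}$. For $M=3$ this is more than twice the predicted retrieval capacity of the Hopfield dynamics. Failures of pairwise networks to disentangle three patterns below load $1/3$ are therefore due to the dynamics used. The failure displayed in [3] at load $0.4$ lies in the region where all low-degree estimators fail as well.

Three questions remain open. The first is how close the Gibbs dynamics of [1] can come to $\alpha_c$. The second is how far the threshold moves when a number of mixtures proportional to $N$ is processed jointly, a case Theorem 2 does not cover. The third is the effect of noise in $J$, which removes the exact knowledge of $V$ used in Sec. 5.

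## A Pseudo code for the disentanglement algorithm

**Input:** $J$ and $\sigma$. **Parameters:** $t_1,t_2,\eta$, depending only on $M$ and $\alpha$.

1. Read $K=\operatorname{Tr}J$ and add to $J$ the Hebbian terms of $\lfloor\alpha N\rfloor-K$ fresh random patterns.
2. Run (2.5) on $E_0$ up to time $t_1$, from $h^0=0$ and $g_i^0=\sigma_i\mathbf 1/\sqrt M$, with activations (3.2). Round each $\sum_a\omega_{ia}^{t_1}/\mu_{t_1}$ to the nearest odd integer. Apply $\operatorname{Dec}$ and call the result $s$. Stop unless its entries are odd integers in $[-M,M]$.
3. Compute $\mathcal U$ and stop if $\dim\mathcal U>M$. Take an $\eta\sqrt N$-net of $\mathcal B$ of cardinality bounded independently of $N$.
4. For each $u$ in the net:
   - start from (4.1) with $(\mu,\tau)=(1,\tau_*)$, and perform $t_2$ updates on $E_1$ with activations (3.2);
   - with the final $\omega$ and $\mu$, set $\zeta^a=\operatorname{Dec}\big(\operatorname{sign}(s/M+\omega_{\cdot a}/\mu)\big)$ for $a\le M$;
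   - if the $\zeta^a$ are binary and sum to $s$, return them.

The real-valued steps are needed only to a fixed accuracy. Any subspace lying between the spectral subspaces for the windows of half-width $\delta$ and $2\delta$ can replace $\mathcal U$. The running time is therefore polynomial.

## B Signal-to-noise analysis: proofs

We use the following case of the state evolution theorem for rectangular matrices with independent entries [27, Sec. 2.3].

Let $A$ be an $N\times n$ matrix with independent uniform entries $\pm N^{-1/2}$, where $n/N\to\alpha$. Let $\vartheta_1,\dots,\vartheta_N$ be i.i.d. sub-Gaussian vectors independent of $A$. Let $\varphi_0(\vartheta)$ and $\varphi_t(w,\vartheta)$, $t\ge1$, be continuous $\mathbb R^d$-valued functions of polynomial growth, with bounded continuous gradient in $w\in\mathbb R^d$. Starting from $u^0=0$, iterate
$$u^{t+1}=A^T\varphi^t-u^t\,(\mathbb E\nabla_w\varphi_t)^T,\qquad w^{t+1}=Au^{t+1}-\alpha\varphi^t,\tag{B.1}$$
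where $\varphi^t$ has rows $\varphi_t(w_i^t,\vartheta_i)$. Then the empirical law of $(\vartheta_i,w_i^1,\dots,w_i^t)$ converges in probability, in Wasserstein-2 distance, to that of $(\vartheta,W^1,\dots,W^t)$. The $W^t$ are jointly centered Gaussian, independent of $\vartheta$, and satisfy $\mathbb EW^{t+1}(W^{r+1})^T=\alpha\,\mathbb E\varphi_t\varphi_r^T$. In all these expectations $\varphi_t$ is evaluated at $(W^t,\vartheta)$.

The theorem in [27] is written for scalar iterates with full memory and nonsingular covariances. Processing the $d$ columns one at a time gives the vector form. To remove the nonsingularity assumption, add $\epsilon$ times fresh Gaussian side information to each $\varphi_t$ and let $\epsilon\to0$. The Gaussian recursion is continuous in $\epsilon$. So are the iterates divided by $\sqrt N$, uniformly in $N$ on an event of high probability, because $\|A\|$ is bounded.

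**Proof of Proposition 1.** Take $A=(\xi^{M+1},\dots,\xi^K)/\sqrt N$, $\vartheta_i=(\xi_i,G_i^0)$, $\varphi_0=g_0$ and $\varphi_t(w,\vartheta)=g_t(\mu_tx+w,\ell)$.

By induction, the limiting law is invariant under simultaneous permutations of the $M$ coordinates. A matrix commuting with all permutations is a linear combination of $\Pi$ and $I-\Pi$. Hence the covariances and mean gradients are the multiples of $P_E$ given in (3.1), and
$$\mathbb E[\xi(\Gamma^t)^T]=(\mu_{t+1}+b_t\mu_t)P_E.\tag{B.2}$$

Let $X$ have rows $x_i$. We claim that $h^t=\mu_tX+Au^t$ and $g^t=\varphi^t$, up to errors of norm $o(\sqrt N)$ in probability. This holds for $t=0$. Write $J=\Xi_0\Xi_0^T/N+AA^T$ with $\Xi_0=(\xi^1,\dots,\xi^M)$. If the claim holds at time $t$, then (B.2) gives, up to such errors,
$$h^{t+1}=(\mu_{t+1}+b_t\mu_t)X+AA^T\varphi^t-b_t(\mu_tX+Au^t)=\mu_{t+1}X+Au^{t+1}.$$
It follows that $\omega^{t+1}=\mu_{t+1}X+w^{t+1}$. Since $g_{t+1}$ is Lipschitz, $g^{t+1}=\varphi^{t+1}$ up to the same kind of error. This proves the claim and the proposition. ∎

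**Proof of Lemma 1.** *The case $E_0$.* Identify $E_0$ with $\mathbb R$, so that $x=s/\sqrt M$. Consider the test function $\varphi=\sigma\,(\sqrt{\gamma/M}-\sigma y)_+$. Since $|s|\ge1$,
$$\sqrt{\gamma/M}-\sigma y\le-\sigma G,$$
with equality when $|s|=1$. Thus $-G\varphi\ge\varphi^2$. Also $x\varphi\ge0$, so
$$\mathbb E[f_\gamma\varphi]=\mathbb E[(x-\sqrt\gamma\,G)\varphi]\ge\sqrt\gamma\,\mathbb E\varphi^2 .$$
By Cauchy–Schwarz,
$$\Psi(\gamma)\ge\gamma\,\mathbb E\varphi^2\ge\tfrac\gamma2\,P(|s|=1)=\gamma\,P(s=1).$$
For $M=3$ we have $P(s=1)=3/8>1/3$. For $M\ge5$ we have $P(s=1)\ge1/(M+1)\ge\alpha_c$.

*The case $E_1$.* Now $x=z$ and $d=M-1$. Since $z-\sqrt\gamma\,G-f_\gamma=(1+\gamma)(z-\mathbb E[z\mid y,s])$, orthogonality gives
$$\Psi(\gamma)=1+\gamma-\frac{(1+\gamma)^2}d\,\mathbb E\big|z-\mathbb E[z\mid y,s]\big|^2.\tag{B.3}$$
We bound the last expectation using an estimator that is quadratic in $y$.

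Condition on $s$, and put $m=s/M$ and $\theta=(M-2)/M$. Let $\circ$ denote the entrywise product. Because the patterns are binary, $z_a^2=1-m^2-2mz_a$, and so $\Pi(z\circ z)=-2mz$. Therefore
$$q:=\Pi(y\circ y)=-2m\gamma z+\nu,\qquad \nu=2\sqrt\gamma\,\Pi(z\circ G)+\Pi(G\circ G).$$
The vectors $z,G,\nu$ are pairwise orthogonal in $L^2$, by (2.3) and the vanishing of odd Gaussian moments. A direct computation gives $\sum_{a,b}\Pi_{ab}^3=d\theta$. With Wick's formula, the three squared norms are then $dv$, $d$ and $d\theta(4\gamma v+2)$.

Hence the best estimator of $z$ of the form $\lambda_1y+\lambda_2q$ has mean squared error
$$\frac{dv}{1+(\gamma+\gamma')v},\qquad \gamma'=\frac{2m^2\gamma^2}{\theta(1+2\gamma v)}.$$
We have
$$\frac v{1+\gamma v}-\frac v{1+(\gamma+\gamma')v}=\frac v{1+\gamma v}\cdot\frac{2m^2v\gamma^2}{\theta+3\theta v\gamma+2v(\theta v+m^2)\gamma^2}.$$
Since $\theta v+m^2=\frac{M-2}{M-1}(1-m^2)+m^2\le1$, the last denominator is at most $\max(1,2v)(1+\gamma)^2$. We also have the identity
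$$1+\gamma-\frac{(1+\gamma)^2v}{1+\gamma v}=(1-v)+\gamma(1-v)^2-\frac{\gamma^2v(1-v)^2}{1+\gamma v}.$$
Insert both formulas in (B.3) and average over $s$ using (2.4). This gives
$$\Psi(\gamma)-\alpha_c\gamma\ge\gamma^2\,\mathbb E\Big[\frac v{1+\gamma v}\Big(m^2\min(2v,1)-(1-v)^2\Big)\Big].\tag{B.4}$$

It remains to show that the right side is nonnegative. As $M$ is odd, $|m|\ge1/M$. From $v-1=(1-Mm^2)/(M-1)$ we get $-m^2\le v-1\le1/M$. In particular $(1-v)^2\le m^2$.

If $M\in\{3,5\}$, then either $v=0$ or $v\ge4/M>1/2$. So the integrand in (B.4) is nonnegative.

If $M\ge7$, put $\bar v=1+1/M$. Then $v\le\bar v$ and $\min(2v,1)\ge v/\bar v$, so the expectation in (B.4) is at least
$$\frac{\mathbb E[m^2v^2]/\bar v-\bar v\alpha_c}{1+\gamma\bar v}.$$
We have $\mathbb Em^2=1/M$, and $\mathbb Es^4=3M^2-2M$ gives $\mathbb E[m^2v]=\theta/M$. By Cauchy–Schwarz, $\mathbb E[m^2v^2]\ge\theta^2/M$. Finally, $\theta^2/M\ge\bar v^2\alpha_c$ is equivalent to $(M-2)^2(M-1)\ge2(M+1)^2$, which holds for $M\ge7$. ∎

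## C Symmetry breaking: proofs

We use the following fact. Let $X$ be an $N\times n$ matrix with independent uniform entries $\pm n^{-1/2}$, where $n\asymp N$. Let $t_1,\dots,t_N$ be bounded real numbers of either sign. Fan and Johnstone [11, Sec. 2.2] show that, for any fixed $p$ and large $N$, with probability at least $1-N^{-p}$ all eigenvalues of $X^T\operatorname{diag}(t_i)X$ lie within any prescribed distance of the support of the associated Marchenko–Pastur law. By [24], this support does not contain the point
$$\lambda_N(m)=-\frac1m+\frac1n\sum_i\frac{t_i}{1+t_im}$$
whenever $m$ is real, is not a pole, and satisfies $\lambda_N'(m)>0$.

**Proof of Lemma 2.** The nonzero eigenvalues of $B$ are those of $\Xi^T\mathbf D\Xi/N$. Delete the first $M$ rows and columns of the latter matrix. Conditionally on $s$, what remains has the above form, with $n=K-M$ and $t_i=(n/N)D_{ii}$.

The $s_i$ take finitely many values. Their empirical frequencies are as close as we wish to their means, outside an event of exponentially small probability. So near $m=-1$ the function $\lambda_N$ is $C^1$-close to
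$$\lambda(m)=-\frac1m+\mathbb E\frac D{1+\alpha Dm},\qquad D=\frac T{1+\alpha T}.$$
There is no pole at $-1$, and $D/(1-\alpha D)=T$. Hence
$$\lambda(-1)=1+\mathbb ET=1,\qquad \lambda'(-1)=1-\alpha\,\mathbb ET^2=1-\rho>0 .$$
A fixed neighborhood of $1$ is therefore disjoint from the support. For small $\delta$, the submatrix has no eigenvalue in $[1-2\delta,1+2\delta]$ with probability $1-O(N^{-10})$. By Cauchy interlacing, restoring $M$ rows and columns puts at most $M$ eigenvalues in this interval. ∎

**Proof of Proposition 2.** For the linear activation, $b_t=\mathbb ET=0$. Put $\Omega^0=z+\tau_*G^0$. By induction, (3.1) and (2.4) give
$$\mu_{t+1}=\mathbb E[Tv]=1,\qquad \tau_{t+1}^2=\alpha\,\mathbb E[T^2v]+\rho\tau_*^2=\tau_*^2 .$$
The increments of $\Omega^t$ are thus independent of $s$, and
$$\mathbb E|\Omega^{t+1}-\Omega^t|^2=\alpha\,\mathbb E\big[T^2|\Omega^t-\Omega^{t-1}|^2\big]=\rho\,\mathbb E|\Omega^t-\Omega^{t-1}|^2 .$$
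By Proposition 1, the increment $\Delta=\omega^{t_0}-\omega^{t_0-1}$ satisfies $|\Delta|^2/N\to2d\tau_*^2\rho^{t_0-1}$.

Set $u=J^{1/2}\mathbf T\omega^{t_0-1}$. The update rule gives
$$J^{1/2}u=h^{t_0}=(I+\alpha\mathbf T)\omega^{t_0-1}+\Delta=(I+\alpha\mathbf T)\omega^{t_0}-\alpha\mathbf T\Delta.\tag{C.1}$$
Multiplying by $J^{1/2}\mathbf D$, we obtain $Bu=u+J^{1/2}\mathbf D\Delta$. Let $u_*$ be obtained by projecting the columns of $u$ on $\mathcal U$. Then
$$|u-u_*|\le\delta^{-1}|(B-I)u|\le C|\Delta| .$$
Moreover $|u|^2\le4|g^{t_0-1}|^2=(4d\tau_*^2/\alpha+o(1))N$, so $u_*\in\mathcal B$ w.h.p. By (C.1), both distances in the statement are at most $C|\Delta|$, with $C$ independent of $t_0$. It suffices to take $t_0$ large. ∎

## D Exact reconstruction: proofs

**Proof of Lemma 3.** Odlyzko [19] proved that, uniformly in $K\le N-10N/\log N$, the span of $K$ random sign vectors w.h.p. contains no sign vectors besides these and their negatives. This is the second claim of i).

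By [21], a random sign matrix with between $N/2$ and $N$ rows and at most $N/3$ columns has smallest singular value at least $c_0\sqrt N$, except with probability $2e^{-c_0N}$. Here $c_0>0$ is absolute. For a small fixed $\varepsilon$, a union bound gives this estimate simultaneously for all matrices obtained by deleting $\lceil\varepsilon N\rceil$ rows of $\Xi$. In particular the patterns are linearly independent.

Let $y=\Xi u$ with $|u|=1$, and delete its $\lceil\varepsilon N\rceil$ entries of largest modulus. The remaining entries have modulus at most $\|y\|_1/(\varepsilon N)$. Hence $c_0^2N\le\|y\|_1^2/(\varepsilon N)$.

On the other hand, if $|I|\le\varepsilon_0N$ then $\|y_I\|_1\le\sqrt{\varepsilon_0N}\,|y|\le2\sqrt{\varepsilon_0}\,N$. For small $\varepsilon_0$, it follows that $\|y_I\|_1<\|y_{I^c}\|_1$ for all nonzero $y\in V$ and all such $I$. Adding a nonzero element of $V$ to a vector supported on $I$ therefore strictly increases its $\ell_1$ norm. This proves ii). ∎

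**Proof of Theorem 1.** After step 1 we have $K=\lfloor\alpha N\rfloor\le N/3$. In step 2, $\mu_1=\mathbb E|s|/\sqrt M>0$ and $\tau_1^2=\alpha$. By (3.3) and Lemma 1, we can choose $t_1$ with $M/\gamma_{t_1}<\varepsilon_0$. A rounding error requires a deviation of at least $1$. By Proposition 1 there are w.h.p. at most $\varepsilon_0N$ such errors, so Lemma 3 recovers $s$ exactly.

Next, continue the reference run from time $t_0$ for $t_2$ further steps, now with activations (3.2). Its parameters start from $(1,\tau_*)$, whatever the value of $t_0$. By Lemma 1 we can choose $t_2$, independently of $t_0$, so that the final ratio $\gamma$ satisfies $d/\gamma<\varepsilon_0/4$. By Proposition 1, the final state then satisfies w.h.p.
$$|\omega/\mu-Z|\le\tfrac12\sqrt{\varepsilon_0N}.$$

On the event $\|J\|\le4$, these $t_2$ updates form a Lipschitz map of $(h,\omega)$, with a constant independent of $N$ and $t_0$. By Proposition 2, for a suitable $t_0$, some point of the net gives a state within $C\eta\sqrt N$ of $(h^{t_0},\omega^{t_0})$. For small $\eta$, the run from that point thus ends with $|\omega/\mu-Z|\le\sqrt{\varepsilon_0N}$.

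Since $\xi_i^a=s_i/M+z_{ia}$, each module makes at most $\varepsilon_0N$ sign errors, and $\operatorname{Dec}$ returns $\xi^a$. This tuple is accepted. By Sec. 5, no incorrect tuple is accepted. ∎

**Proof of Corollary 1.** Apply Theorem 1 to each mixture, and keep the outputs that are binary vectors in the range of the original $J$. By Lemma 3 these are signed patterns. Each pattern is missed with probability $o(1)$. By Markov's inequality, w.h.p. only $o(N)$ patterns are missed.

Let $\mathcal C_M=\mathbb E[\xi_i^1\sigma_i]>0$. By Hoeffding's inequality, the overlap of $\xi^\mu$ with the mixture $\sigma_S$ is $\mathcal C_M1_{\mu\in S}+o(1)$, uniformly over $\mu$ and the at most $N^M$ sets $S$. This fixes all signs, and shows which recovered patterns belong to which mixture.

Fix $S$, and let $U$ consist of $S$ and the indices of the missed patterns. Subtracting known terms from $J$, we can compute $J_U=\Xi_U\Xi_U^T/N$. Let $s$ and $\mathbf T$ refer to $S$. Let $\Lambda$ be the matrix $\mathbb E[T\xi\xi^T]$ on $S\times S$, extended by zero. It has eigenvalue $\mathbb E[Tv]=1$ on $E_1$ and, being traceless, eigenvalue $1-M$ on $E_0$. Uniformly in $S$ and $U$, w.h.p.,
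$$\Big\|\frac{\Xi_U^T\Xi_U}N-I\Big\|+\Big|\frac{\Xi_U^T\sigma_S}N-\mathcal C_M\mathbf 1_S\Big|+\Big\|\frac{\Xi_U^T\mathbf T\Xi_U}N-\Lambda\Big\|=o(1).$$
Indeed, tested on a fixed unit vector, each expression is an average of $N$ independent centered subexponential variables. Bernstein's inequality gives exponentially small deviation probabilities. There are only $e^{o(N)}$ choices of $S$, of a set $U$ of size $o(N)$, and of a point in a $1/4$-net of the unit sphere of $\mathbb R^U$.

It follows that $|J_U\sigma_S-\mathcal C_Ms|=o(\sqrt N)$, so rounding and decoding give $s$. We can then compute $J_U\mathbf TJ_U$, which is within $o(1)$ of $\Xi_S\Lambda\Xi_S^T/N$ in operator norm. Its spectral subspace for eigenvalues of modulus above $1/2$ has dimension $M$. Each $\xi^\mu$ with $\mu\in S$ lies within $o(\sqrt N)$ of this subspace.

Take a $\frac12\sqrt{\varepsilon_0N}$-net of the ball of radius $\sqrt N$ in this subspace. Apply $\operatorname{sign}$ and $\operatorname{Dec}$ to each point, and keep the binary results. By Lemma 3 they are signed patterns and include every $\xi^\mu$ with $\mu\in S$. Repeating this for each $S$ recovers all patterns. ∎

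## E Beyond the critical load: proofs

**Proof of Proposition 3.** All expectations are conditional on $s$ until the last line. List the edges of $H$, with multiplicity, as $e_1,\dots,e_{|H|}$, and put
$$\chi_H=\sum_{\substack{\mu_1,\dots,\mu_{|H|}>M\\ \text{distinct}}}\ \prod_j\xi_{e_j}^{\mu_j}.$$
Each summand is a Walsh character that determines $H$, and each such character occurs $H!$ times. So the $\chi_H$ are orthogonal, with $\mathbb E\chi_H^2=(n)_{|H|}H!$.

Write $A\cdot Y=\sum_eA_eY_e$. Independence of the patterns gives
$$\mathbb E[\chi_He^{A\cdot Y}]=(n)_{|H|}\,\phi^n\psi\;c(A)^H,\qquad \mathbb E[Q_{12}e^{A\cdot Y}]=\phi^n\psi\;F(c(A)).$$
Define $\chi=\sum_{|H|\le L}\kappa_H\chi_H/(n)_{|H|}$. Since $c(0)=0$, the series $\mathbb E[(Q_{12}-\chi)e^{A\cdot Y}]$ has no terms of degree at most $L$ in $A$. This means that $\mathbb E[fQ_{12}]=\mathbb E[f\chi]$ whenever $\deg f\le L$. Average over $s$ and apply Cauchy–Schwarz. ∎

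**Proof of Lemma 4.** *Step 1: connectedness.* Split the sites into two classes, and set $A_e=0$ on the pairs joining them. Then $\phi$ and $\psi$ factorize, and $c_e=0$ on those pairs. By uniqueness of the inverse, setting these $c_e$ to zero has the same effect, and $A(c)$ is then computed separately in each class.

If $1$ and $2$ lie in the same class, $F$ does not depend on the variables of the other class. If they lie in different classes, $F$ is the scalar product of the tilted means of $z_1$ and $z_2$. These are permutation-invariant vectors of $E_1$, so they vanish. Hence $\kappa_H=0$ unless $H$ is connected and contains $1$ and $2$.

*Step 2: removing one site.* Fix $i\notin\{1,2\}$. Write $A=(A',a)$ and $c=(c',b)$, where $a_j=A_{ij}$ and $b_j=c_{ij}$. Let $\phi_{-i},\psi_{-i},c_{-i},A_{-i}$ be the functions defined for the system without site $i$. We view $c'$ as a symmetric matrix with zero diagonal, and write $a\otimes a$ for the couplings $(a_ja_l)_{j<l}$. The symbol $O(a^p)$ denotes a series all of whose terms have degree at least $p$ in $a$.

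Summing over the spin at $i$, and using (2.3) for the second formula, we get
$$\log\phi(A)=\tfrac12|a|^2+\log\phi_{-i}(A'+a\otimes a)+O(a^4),$$
$$\log\psi(A)=\tfrac{v_i}2\sum_ja_j^2|z_j|^2+\log\psi_{-i}(A'+v_i\,a\otimes a)+O(a^3).$$
Here it matters that $|z_j|^2$ is determined by $s_j$. Differentiating the first formula gives $c'=c_{-i}(A'+a\otimes a)+O(a^4)$ and $b=(I+c')a+O(a^3)$. Inverting,
$$a=(I+c')^{-1}b+O(b^3),\qquad A'=A_{-i}(c')-a\otimes a+O(b^4).\tag{E.1}$$
The second formula now yields
$$F(c)=(\partial_{12}\log\psi_{-i})\big(A_{-i}(c')+(v_i-1)\,a\otimes a\big)+O(b^3).$$

There is no term linear in $b$, which excludes vertices of degree one. The term quadratic in $b$ is $1-v_i$ times an expression independent of $s_i$. Setting $s_i=M$ makes $z_i=0$ and $v_i=0$. Applying this to each $i\in I=I(H)$ in turn gives
$$\kappa_H=\kappa_H^0\prod_{i\in I}(1-v_i),$$
where $\kappa_H^0$ is the same coefficient computed with $z_i=0$ for all $i\in I$. It remains to show that $|\kappa_H^0|\le(Ck^5)^k$.

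*Step 3: coefficients of $A(c)$.* The edges of $H$ split into $k=|H|-|I|$ *chains*. These are paths, possibly closed, whose endpoints are outside $I$ and whose interior vertices are in $I$.

Let $e=\{j,l\}$ be disjoint from $I$, and let $H'\le H$ be a submultigraph with $[c^{H'}]A_e\ne0$. Flipping one spin changes the signs of all incident couplings and correlations. So the vertices of odd degree in $H'$ are exactly $j$ and $l$. In particular $H'$ determines $e$, and $H'$ is a union of chains, say $k'$ of them. We claim that
$$\big|[c^{H'}]A_e\big|\le(Ck^4)^{k'}.\tag{E.2}$$

Suppose first that $H'$ contains some $i\in I$. By (E.1), the coefficient is that of $c^{H'}$ in
$$-\big((I+c')^{-1}b\big)_j\,\big((I+c')^{-1}b\big)_l .$$
Expanding the inverses, its modulus is at most the number of walks from $j$ to $l$ with edge multiset $H'$. Such a walk is determined by an ordering and an orientation of the chains. So there are at most $2^{k'}k'!$ of them.

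Otherwise $H'$ has $k'$ edges and $p\le2k'$ vertices, and by Step 1 we may discard all other sites. For complex couplings with $\|A\|_\infty\le p^{-2}$, the exponent in $\phi$ has modulus at most $1/2$. Thus $|\phi|\ge2-e^{1/2}$ and $\|c(A)\|_\infty\le5$. By Cauchy's estimates, the derivative of $c(A)-A$ has norm at most $1/2$, as an operator on $\ell_\infty$, when $\|A\|_\infty\le(Cp^4)^{-1}$. By the contraction principle, $A(c)$ is holomorphic and bounded by $1$ on the polydisc of radius $(2Cp^4)^{-1}$. Cauchy's estimates give (E.2) in this case too.

*Step 4: assembling the bound.* Take $z_i=0$ on $I$. The cumulant expansion reads
$$F=\sum_{r\ge1}\frac1{r!}\sum_{e_1,\dots,e_r}\operatorname{cum}(Q_{12},Q_{e_1},\dots,Q_{e_r})\,A_{e_1}(c)\cdots A_{e_r}(c),$$
and only pairs $e_j$ disjoint from $I$ contribute. Since $|Q_e|\le M$, the partition formula for cumulants bounds each cumulant by $((r+1)M)^{r+1}$.

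By Step 3, a contribution to the coefficient of $c^H$ comes from distributing the $k$ chains into $r\le k$ nonempty ordered groups. The groups determine $e_1,\dots,e_r$, and there are at most $r^k$ distributions. Therefore
$$|\kappa_H^0|\le\sum_{r=1}^k\frac{r^k}{r!}\big((r+1)M\big)^{r+1}(Ck^4)^k\le(Ck^5)^k.\qquad∎$$

**Proof of Theorem 2.** Let $L=\lfloor N^{1/40}\rfloor$ and fix $\alpha'\in(\alpha_c,\alpha)$. For large $N$ and $|H|\le L$, we have $(n)_{|H|}\ge(\alpha'N)^{|H|}$.

Consider a graph with $\kappa_H\neq0$. Let it have $k$ chains, $r=|I(H)|$ interior vertices, and $p$ vertices outside $I(H)\cup\{1,2\}$. These $p$ vertices have degree at least three, so $2k\ge3p+2$. Also $|H|=k+r$ and $H!\le2^kk!$. By Lemma 4, (2.4) and the independence of the $s_i$,
$$\mathbb E\kappa_H^2\le(Ck^5)^{2k}\alpha_c^{\,r}.$$

Such a graph is specified by its $p$ branching vertices, the endpoints and lengths of its chains, and their interior vertices. The number of choices is at most $N^{p+r}(p+2)^{2k}\binom{r+k-1}r$. The sum over $r$ contributes at most
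$$\sum_{r\ge0}\binom{r+k-1}r\Big(\frac{\alpha_c}{\alpha'}\Big)^r=\Big(1-\frac{\alpha_c}{\alpha'}\Big)^{-k}.$$
Summing also over $p\le2(k-1)/3$, we obtain
$$\sum_{|H|\le L}\frac{H!\,\mathbb E\kappa_H^2}{(n)_{|H|}}\le\sum_{k=1}^L(Ck^{13})^kN^{\frac23(k-1)-k}\le\frac CN\sum_{k\ge1}k^{13}\big(CN^{-1/120}\big)^{k-1}\le\frac CN .$$
With Proposition 3 this proves (2.1). By symmetry, (2.1) holds for every $Q_{ij}$ with $i\ne j$.

For (2.2), note that
$$\sum_a(m_a-\bar m)^2=N^{-2}|Z^T\zeta|^2=N^{-2}\sum_{i,j}\zeta_i\zeta_jQ_{ij}.$$
The diagonal terms contribute at most $M/N$ in expectation. For the others, apply (2.1) to $f=\zeta_i\zeta_j$ and use $\sum_{i,j}(\mathbb E\zeta_i^2\zeta_j^2)^{1/2}\le N(\mathbb E|\zeta|^4)^{1/2}\le N^2$. ∎

**Proof of Proposition 4.** On the event $\|J\|\le4$, the spectrum of $B$ lies in a fixed interval $\mathcal I\supset[0,2]$. There is a polynomial $P$ of degree $O(\log N)$, nonnegative on $\mathbb R$, such that
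$$P\le1\ \text{on }\mathcal I,\qquad P\ge\tfrac12\ \text{on }[1-\delta,1+\delta],\qquad P\le\tfrac1N\ \text{on }\mathcal I\setminus[1-2\delta,1+2\delta].$$
To construct it, take a fixed polynomial $P_0:\mathcal I\to[0,1]$ that is at least $2/3$ on the second set and at most $1/3$ on the third. Let $P(\lambda)$ be the square of the probability that a $\operatorname{Bin}(k,P_0(\lambda))$ variable exceeds $k/2$, where $k=\lceil C\log N\rceil$.

Put $\widehat Q=NJ^{1/2}P(B)J^{1/2}$, which is positive semidefinite. Since $J^{1/2}B^jJ^{1/2}=J(\mathbf DJ)^j$, its entries are polynomials of degree $O(\log N)$ in $J$.

When $\|J\|\le4$ we have $\operatorname{Tr}\widehat Q\le4N^2$, and this improves to $CN$ on the event of Lemma 2. On the exponentially unlikely event $\|J\|>4$, the trace is at most $N^{O(\log N)}$. Hence
$$\mathbb E|\widehat Q|^2\le\mathbb E(\operatorname{Tr}\widehat Q)^2\le CN^2.\tag{E.3}$$

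In the reference run, $h^{t_0}=\omega^{t_0}+\alpha g^{t_0-1}$, so Proposition 1 gives $\langle h^{t_0},Z\rangle/N\to(1+\alpha)(M-1)>2$. By Proposition 2 with small $\eta$, w.h.p. some $u_*\in\mathcal B$ satisfies $\langle u_*,J^{1/2}Z\rangle\ge N$. The projection of $J^{1/2}Z$ on $\mathcal U$ then has norm at least $\sqrt N/R$. Thus $\operatorname{Tr}(Z^T\widehat QZ)\ge N^2/(2R^2)$ w.h.p., and this trace is always nonnegative.

The diagonal of $\widehat Q$ contributes at most $M\,\mathbb E\operatorname{Tr}\widehat Q=O(N)$ to the expectation of this trace. By exchangeability of the sites and (E.3), $f=\widehat Q_{12}$ has the required properties. ∎
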